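\documentclass[preprint,amsmath,amssymb]{revtex4}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nb}{\bar n}
\newcommand{\gi}{\gamma_{\rm in}}
\newcommand{\go}{\gamma_{\rm out}}
\newcommand{\ci}{c_{\rm in}}
\newcommand{\co}{c_{\rm out}}
\newcommand{\Pw}{P_{\rm w}}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\title{Priority queues with bursty arrivals and executions of tasks:\\
Waiting-time exponents and aging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heavy-tailed human response times are often modeled by a queue in which
the most urgent task is executed first. Masuda, Kim, and Kahng obtained
the exponent $\alpha$ of the waiting-time distribution
$\Pw(\tau)\sim\tau^{-\alpha}$ when the number of tasks arriving per step
follows a power law with exponent $\gi>2$ and at most one task is executed
per step. Their email data, however, have $\gi\approx1.5$. We treat all
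$\gi>1$ and allow the number of executions to follow a power law with
exponent $\go>1$, assuming independent steps and a finite mean for at
least one of the two numbers. For $1<\gi<2$, the queue ages: in an
observation window of length $T$, the distribution is a function of
$\tau/T$ with $\alpha=\gi-1<1$ for $1\ll\tau\ll T$. The scaling function
is elementary for $\gi=3/2$. For $\gi,\go>2$, we prove that the
conjectured dependence of $\alpha$ on $\min(\gi,\go)$ holds in critical
and overloaded queues and fails in underloaded ones. We obtain pointwise
asymptotics with exact amplitudes, except at $\gi=2$, where we obtain
$\alpha=1$ up to a factor $\ln T$. The pointwise results rest on a proof
that the waiting-time distribution is always nonincreasing.
\end{abstract}

\maketitle

\section{Introduction}

People answer most messages promptly and leave a few unanswered for a
very long time. Barab\'asi attributed this pattern to prioritization and
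modeled it by a list from which urgent tasks are executed
first~\cite{Barabasi}. The waiting time $\tau$ of a task then obeys
$\Pw(\tau)\sim\tau^{-\alpha}$, with $\alpha=1$ for a list of fixed length
and $\alpha=3/2$ for a list of variable
length~\cite{Barabasi,Vazquez05,Vazquez06}. The latter type of queue goes
back to Cobham~\cite{Cobham}. Grinstein and Linsker showed that it has
$\alpha=3/2$ whenever tasks arrive at least as fast as they can be
executed, and an exponential cutoff otherwise~\cite{GL}.

Masuda, Kim, and Kahng (MKK)~\cite{MKK} let the number of tasks arriving
in a step follow a power law with exponent $\gi>2$ and mean $\nb$. In
their model, one task is executed per step with probability $\mu$. By
expanding generating functions, they found the following. (a) When
$\nb<\mu$, $\alpha=\gi-1$. (b) When $\nb\ge\mu$,
$\alpha=(2\gi-3)/(\gi-1)$ for $\gi\le3$ and $\alpha=3/2$ for $\gi>3$.
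Their work leaves three questions. First, the email record that motivated
the model has $\gi\approx1.5$, for which $\nb=\infty$ and their steady
state does not exist. Second, their simulations suggested that, if the
number of executions follows a power law with exponent $\go>2$, then (a)
and (b) hold with $\gi$ replaced by $\min(\gi,\go)$. Their method cannot
decide this conjecture, because it requires the queue to shrink by at most
one task per step. Third, a Tauberian argument controls sums of
$\Pw(\tau)$, and a further property such as monotonicity is needed to
reach $\Pw(\tau)$ itself.

Related studies have obtained other exponents from population diversity
and procrastination~\cite{SS} and have applied singularity analysis to
priority models of human activity~\cite{Walraevens}. Tail asymptotics and
heavy-traffic limits are known for M/G/1 queues with two priority classes
and heavy-tailed service times~\cite{AW,BCD}. For continuous priorities
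and Poisson arrivals and executions, Formentin and Swart proved that the
queue length near the critical priority converges to the maximum of a
drifted Brownian motion~\cite{FS}. We adapt their rescaling to stable
processes in case (ii) below. To our knowledge, the three questions have
not been answered.

In this paper, we prove that the waiting-time distribution is monotone for
arbitrary distributions of the numbers of arrivals and executions. We then
determine $\alpha$ whenever at least one of these numbers has a finite
mean. The conjecture of MKK turns out to be true for (b) and false for
(a). For $1<\gi<2$, we find an aging regime with $\alpha<1$.

\section{Model}

The queue is initially empty. At step $t=1,2,\ldots$, a batch of $n_t$
tasks arrives. Each task receives an independent rank $p$, uniform on
$[0,1]$; its priority is $1-p$. Then the $\ell_t$ tasks of smallest rank
are executed, or all tasks if fewer are present. The sequences $(n_t)$ and
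$(\ell_t)$ are independent of each other and consist of independent copies
of nonnegative integer variables $n$ and $\ell$, with means
$\nb,\mu\in(0,\infty]$. We write $\simeq$ when a ratio tends to $1$ and
put $y_+=\max(y,0)$. Except in Theorem~1, we assume
\begin{equation}
\PP(n>y)\simeq\ci y^{-a},\qquad \PP(\ell>y)\simeq\co y^{-b}
\qquad(y\to\infty),
\label{tails}
\end{equation}
where $a=\gi-1$, $b=\go-1$, $\ci$, and $\co$ are positive. We also allow
$b=\infty$, which means that all moments of $\ell$ are finite. The MKK
model is the case $\ell\in\{0,1\}$.

Let $N_T(\tau)$ be the expected number of tasks that are executed by step
$T$, exactly $\tau\ge0$ steps after their arrival. If
$\min(\nb,\mu)<\infty$, the waiting-time distribution of executed tasks is
\begin{equation}
\Pw(\tau;T)=N_T(\tau)\Big/\sum_{k\ge0}N_T(k).
\end{equation}
Our exponents are listed in Table~\ref{table1}.

\begin{table}[!h]
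\caption{Exponent $\alpha$, apart from logarithmic factors. The last two
rows refer to $1\ll\tau\ll T$. Reference~\cite{MKK} gives the first two
rows for $\ell\in\{0,1\}$.}
\label{table1}
\begin{tabular*}{\hsize}{@{\extracolsep{\fill}}lll}
Case & Condition & $\alpha$\\
\hline
(i) & $\gi,\go>2$, \ $\nb<\mu$ & $\gi-1$\\
(ii) & $\gi,\go>2$, \ $\nb\ge\mu$ &
$\frac{2\gamma-3}{\gamma-1}$, \ $\gamma=\min(\gi,\go,3)$\\
(iii) & $\go\le2<\gi$ & $1+\frac{\gi-2}{\go-1}$\\
(iv) & $\gi<2<\go$ & $\gi-1$\\
(v) & $\gi=2<\go$ & $1$\\
\hline
\end{tabular*}
\end{table}

The amplitudes involve two limit processes. For $\nb<\infty$, put
$p_c=\min(1,\mu/\nb)$ and $d_p=\mu-p\nb$. In case (ii), let
$\kappa=\min(a,b,2)$. Let $c_+=\ci p_c^a$ if $a=\kappa$ and $c_-=\co$ if
$b=\kappa$; otherwise the respective constant is zero. We define a scale
$\omega_\tau$ and a zero-mean L\'evy process $Y$ as follows.
\begin{itemize}
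\item If $\min(a,b)<2$, then $\omega_\tau=\tau^{1/\kappa}$, and $Y$ is the
$\kappa$-stable process whose upward and downward jumps larger than $y$
occur at rates $c_\pm y^{-\kappa}$.
\item If $\min(a,b)=2$, then $\omega_\tau=\sqrt{\tau\ln\tau}$, and $Y$ is
Brownian with variance $\sigma^2=c_++c_-$.
\item If $\min(a,b)>2$, then $\omega_\tau=\sqrt\tau$, and $Y$ is Brownian
with variance
$\sigma^2=p_c^2\,{\rm Var}\,n+p_c(1-p_c)\nb+{\rm Var}\,\ell$.
\end{itemize}
With $Y'$ an independent copy of $Y$, set
\begin{equation}
M_v=\sup_{r\ge0}(Y_r-vr),\qquad
J=\int_0^\infty\PP\Big(M_v>\sup_{r\le1}(vr-Y'_r)\Big)dv .
\label{J}
\end{equation}
In case (iv), let $L$ and $L'$ be independent stable subordinators with
$\E e^{-\theta L_r}=e^{-r\theta^a}$. Set
$\bar Q_v=\sup_{r\le1}(vL_r-r)$, $\bar R_v(x)=\sup_{r\le x}(r-vL'_r)$, and
\begin{equation}
F(x)=\frac{a}{\Gamma(2-a)}\int_0^\infty v^{a-1}\,
\E\big(\bar R_v(x)-\bar Q_v\big)_+^{1-a}dv,\qquad
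\phi_a(u)=\int_{u/(1-u)}^\infty\frac{dF(x)}{x}.
\label{F}
\end{equation}

\medskip\noindent
{\bf Theorem 1}: For arbitrary distributions of $n$ and $\ell$ and every
$T$, $N_T(\tau)$ is nonincreasing in $\tau$.

\medskip\noindent
{\bf Theorem 2}: Assume Eq.~\eqref{tails}. If $\nb<\infty$, then
$\Pw(\tau)=\lim_{T\to\infty}\Pw(\tau;T)$ exists and is a probability
distribution. Cases (i)--(iii) give its behavior as $\tau\to\infty$.

\noindent{\sf Case (i): $\nb<\mu<\infty$.}
\begin{equation}
\Pw(\tau)\simeq\ci\,\tau^{-a}\int_0^1\left[\Big(\frac p{d_p}\Big)^a
+\frac a\nb\Big(\frac p{d_p}\Big)^{a-1}\right]dp .
\label{res1}
\end{equation}

\noindent{\sf Case (ii): $\mu\le\nb<\infty$.} We have $0<J<\infty$ and
\begin{equation}
\Pw(\tau)\simeq\frac{(\kappa-1)J}{\kappa\mu}\,\frac{\omega_\tau}{\tau^2}.
\label{res2}
\end{equation}
If $Y$ has no downward jumps, as in the MKK model, then
\begin{equation}
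J=\frac{\kappa^2D^{1/\kappa}}{(\kappa-1)(2\kappa-1)\Gamma(1/\kappa)},
\label{Jclosed}
\end{equation}
where $D=c_+\Gamma(2-\kappa)/(\kappa-1)$ for $\kappa<2$ and
$D=\sigma^2/2$ for $\kappa=2$.

\noindent{\sf Case (iii): $\nb<\mu=\infty$.} Let
$\beta_\tau=[\co\Gamma(1-b)\tau]^{1/b}$ for $b<1$ and
$\beta_\tau=\co\tau\ln\tau$ for $b=1$. Then
\begin{equation}
\Pw(\tau)\simeq\frac{\ci\,\Gamma\big(1+(a-1)/b\big)}{b\,\nb\,\Gamma(a)}\,
\frac{\beta_\tau^{1-a}}{\tau}.
\label{res3}
\end{equation}

\noindent{\sf Case (iv): $a<1$ and $\mu<\infty$.} As $\tau\to\infty$ and
$\tau/T\to0$ in any manner,
\begin{equation}
\Pw(\tau;T)\simeq\frac{\sin\pi a}{\pi a^2(1+a)}\;T^{a-1}\tau^{-a}.
\label{res4}
\end{equation}
For $0<u<1$, $T\Pw(\lfloor uT\rfloor;T)\to\phi_a(u)$ as $T\to\infty$. For
$\gi=3/2$,
\begin{equation}
\phi_{1/2}(u)=\frac2\pi\left(\sqrt{\frac{1-u}u}-\arccos\sqrt u\right)
+\frac{\chi(u)}{4\pi u^2}-\frac{\ln u}4-\frac18,
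\label{half}
\end{equation}
where $\chi(u)=\arcsin\sqrt u+(2u-1)\sqrt{u(1-u)}$.

\noindent{\sf Case (v): $a=1$ and $\mu<\infty$.} There are constants $C$
and $\tau_0$ such that
\begin{equation}
\frac1{C\tau\ln T}\le\Pw(\tau;T)\le\frac1\tau
\qquad(\tau_0\le\tau\le T/10).
\label{res5}
\end{equation}

The closed forms \eqref{Jclosed} and \eqref{half} are derived in the
Appendix. Below, $C$ denotes constants that may change from line to line.

\section{The queue-length distribution}

In this section, we estimate the number $Q_t^p$ of tasks with rank below
$p$ that remain after step $t$. Let $n_t(p)$ be the number of such tasks
arriving at step $t$, and put
\[
A_j^p=\sum_{t=1}^jn_t(p),\qquad A_j=A_j^1,\qquad
B_j=\sum_{t=1}^j\ell_t,\qquad S_j^p=A_j^p-B_j .
\]
Because $Q_t^p=(Q_{t-1}^p+n_t(p)-\ell_t)_+$, we have
\begin{equation}
Q_t^p=S_t^p-\min_{0\le j\le t}S_j^p\ \stackrel{d}{=}\
\max_{0\le j\le t}S_j^p .
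\label{lindley}
\end{equation}
Thus $Q_t^p$ increases in distribution to a variable $Q^p$ with the law of
$\sup_jS_j^p$. If $\nb<\infty$, $Q^p$ is finite for $p<p_c$ and infinite
for $p>p_c$.

Besides the functional limit theorem for sums attracted to a stable
law~\cite{Whitt}, we use two classical results for $a>1$. If the steps of
a random walk $S$ have mean $-d<0$ and right tail $\simeq cy^{-a}$,
then~\cite{Ver}
\begin{equation}
\PP\Big(\sup_jS_j>y\Big)\simeq\frac{c\,y^{1-a}}{(a-1)d}.
\label{ver}
\end{equation}
For fixed $p$ and $\eta>0$, the Fuk--Nagaev inequality~\cite{Nagaev} gives
\begin{equation}
\PP(A_j^p-jp\nb\ge y)\le Cjy^{-a}\qquad(y\ge\eta j).
\label{nag}
\end{equation}

\noindent{\bf Lemma 1}: As $y\to\infty$, $\PP(n(p)>y)\simeq\ci p^ay^{-a}$
uniformly in $0<p\le1$.

{\it Proof.} For integer $y$, let $G\ge y$ be the position of the $y$th
success in independent trials with success probability $p$. Then
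$\PP(n(p)\ge y)=\PP(n\ge G)\simeq\ci\E G^{-a}$ uniformly in $p$. The
variable $pG/y$ has mean $1$ and variance at most $1/y$. A union bound
gives $\PP(pG/y\le z)\le(zy)^y/y!\le(ez)^y$, so $(pG/y)^{-a}$ is uniformly
integrable for $y>2a$. Hence $\E(pG/y)^{-a}\to1$ uniformly in $p$. \eop

\noindent{\bf Lemma 2}: If $\mu<\infty$, then
$\PP(Q_t^p>0)\le C\,\E\min(pn,t)$ for all $p$ and $t$.

{\it Proof.} If $Q_j^p>0$ and $\ell_{j+1}\ge1$, a task with rank below $p$
is executed at step $j+1$. We sum over $t\le j<2t$ and use that
$\PP(Q_j^p>0)$ is nondecreasing in $j$. This gives
\[
t\,\PP(\ell\ge1)\PP(Q_t^p>0)\le\E\min(A_{2t}^p,B_{2t})
\le\E\min(pA_{2t},2\mu t)\le2t\,\E\min(pn,2\mu t).
\]
The second step is Jensen's inequality given the batch sizes, and the
third is subadditivity. \eop

\noindent{\bf Lemma 3}: In case (ii), fix $1<\rho<\kappa$. For all $p<p_c$
and $k\ge2$,
\begin{equation}
\PP\big(S_j^p\ge-d_pj/2\mbox{ for some }j\ge k\big)
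\le C\Big(\frac{\omega_k}{d_pk}\Big)^\rho .
\end{equation}

{\it Proof.} The sequence $(S_j^p+d_pj)/j$ is a reverse martingale. By
Doob's inequality, it suffices to show
$\E|S_k^p+d_pk|^\rho\le C\omega_k^\rho$. Write
\[
S_k^p+d_pk=(A_k^p-pA_k)+p(A_k-\nb k)-(B_k-\mu k).
\]
The first term has second moment at most $\nb k\le C\omega_k^2$. For
$\xi=n-\nb$ and $\xi=\ell-\mu$, Eq.~\eqref{tails} gives
$k\E[\xi^2;|\xi|\le\omega_k]\le C\omega_k^2$ and
$k\E[|\xi|^\rho;|\xi|>\omega_k]\le C\omega_k^\rho$. Split each summand at
$|\xi|=\omega_k$ and center both parts. The small parts are controlled by
their variance. The large parts are controlled by the inequality
$\E|\sum\xi_i|^\rho\le2\sum\E|\xi_i|^\rho$ for independent centered
variables~\cite{vBE}. \eop

\section{First-passage probability}

In this section, we express the waiting time as a first-passage time and
prove Theorem~1. Consider a task of rank $p$ that arrives at step $s$
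together with $i$ tasks of smaller rank. While it waits, all capacity goes
to tasks of smaller rank. It is therefore executed at the first step
$j\ge s$ with
\begin{equation}
Q_{s-1}^p+i+\sum_{t=s+1}^jn_t(p)-\sum_{t=s}^j\ell_t<0 .
\label{passage}
\end{equation}
Let $\ell_0$ be another copy of $\ell$, and define
\begin{equation}
\Sigma_\tau=\ell_0+B_\tau,\qquad
R_\tau^p=\ell_0-\min_{0\le j\le\tau}S_j^p,\qquad\mbox{so that}\quad
\Sigma_\tau-A_\tau^p\le R_\tau^p\le\Sigma_\tau .
\label{R}
\end{equation}
These variables describe the future of the task, and we always take them
independent of the queue that it finds. The task waits at most $\tau$
steps with probability $\PP(Q_{s-1}^p+i<R_\tau^p)$.

The expected number of tasks in a batch that have rank in $dp$ and $i$
companions of smaller rank is
\[
\sum_k\PP(n=k)\,k\binom{k-1}{i}p^i(1-p)^{k-1-i}dp
=\frac{i+1}p\,\PP(n(p)=i+1)\,dp .
\]
Hence the expected number of tasks that arrive at step $s$ and wait at
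most $\tau$ steps is
\begin{equation}
f_s(\tau)=\int_0^1\E V_p(R_\tau^p-Q_{s-1}^p)\,dp,\qquad
V_p(y)=\frac1p\,\E[n(p);n(p)\le y].
\label{f}
\end{equation}
It is nonincreasing in $s$, and
\begin{equation}
\sum_{k\le\tau}N_T(k)=\sum_{s=1}^Tf_s\big(\min(\tau,T-s)\big).
\label{sum}
\end{equation}

Suppose $\nb<\infty$. The number $\hat n^p$ of companions of smaller rank
of a typical task satisfies $\PP(\hat n^p<y)=V_p(y)/\nb$ for integer $y$.
It is a binomial thinning of $\hat n^1$, and Lemma~1 gives
\begin{equation}
\PP(\hat n^p\ge y)=\frac{\E[n(p);n(p)>y]}{p\nb}
\simeq\frac{a\ci\,p^{a-1}}{(a-1)\nb}\,y^{1-a}.
\label{hat}
\end{equation}
Let $H^p=Q^p+\hat n^p$, with independent terms. As $s\to\infty$,
$f_s(\tau)$ decreases to
$f_\infty(\tau)=\nb\int_0^{p_c}\PP(H^p<R_\tau^p)dp$, so the sum
\eqref{sum} divided by $T$ tends to $f_\infty(\tau)$. As $\tau\to\infty$,
$f_\infty(\tau)\to\nb p_c=\min(\nb,\mu)$. Since also
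$\sum_kN_T(k)\le\min(\nb,\mu)T$, we obtain $\sum_kN_T(k)\simeq\nb p_cT$.
Thus $\Pw$ exists, is normalized, and has the tail
\begin{equation}
\bar P(\tau)\equiv\sum_{k>\tau}\Pw(k)
=\frac1{p_c}\int_0^{p_c}\PP(H^p\ge R_\tau^p)\,dp .
\label{tail}
\end{equation}
The integrand is nondecreasing in $p$.

\medskip
{\it Proof of Theorem 1.} Fix $2\le s\le t$. It suffices to show that, on
average, step $t$ executes at least as many tasks that arrived at $s$ as
tasks that arrived at $s-1$. Condition on all batch sizes and capacities.
Let $\mathcal B$ and $\mathcal C$ be the batches arriving at $s$ and
$s-1$, and tag a task of $\mathcal B$. Interchanging the two batches
preserves the unconditional law of the model. It is therefore enough to
show, for $1\le k\le\ell_t$, that the interchange does not increase the
probability that the tagged task is the $k$th task executed at step $t$.

Let $\mathcal W$ consist of $\mathcal B$ and the tasks arriving at steps
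$s+1,\ldots,t$. Let $p$ be the rank of the tagged task and $i$ the number
of tasks in $\mathcal W$ with smaller rank. Put
\[
i_0=\ell_s+\cdots+\ell_{t-1}+k-1,\qquad
Z(p)=Q_{s-2}^p+\#\{\mbox{tasks of $\mathcal C$ with rank}<p\}-\ell_{s-1}.
\]
By Eq.~\eqref{passage}, the event occurs in the original order if and only
if
\begin{equation}
i+Z(p)_+=i_0
\label{young}
\end{equation}
and
\begin{equation}
n_{j+1}(p)+\cdots+n_t(p)\le\ell_{j+1}+\cdots+\ell_{t-1}+k-1
\qquad(s\le j<t).
\label{surv}
\end{equation}
Indeed, Eq.~\eqref{young} says that $k-1$ tasks precede the tagged one at
step $t$, and Eq.~\eqref{surv} then says that it survives step $j$. In the
interchanged order, the event requires Eq.~\eqref{surv} and
\begin{equation}
i+Z(p)=i_0 .
\label{old}
\end{equation}

We generate the ranks in $\mathcal W$ from three independent objects:
their ordered values $U_0<\cdots<U_{|\mathcal W|-1}$, a uniform ordering
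of the untagged tasks, and the uniform position $i$ of the tagged task.
Then $p=U_i$. Fix everything except $i$, including the ranks outside
$\mathcal W$. Now $Z$ is a fixed nondecreasing function, so $i+Z(U_i)$ is
strictly increasing in $i$, and at most one $i$ satisfies
Eq.~\eqref{old}. Moreover, if Eq.~\eqref{surv} holds at some position, it
holds at all smaller positions.

Suppose that $i$ satisfies Eqs.~\eqref{surv} and \eqref{old}. If
$Z(U_i)\ge0$, it also satisfies Eq.~\eqref{young}. If $Z(U_i)<0$, then
$0\le i_0<i$ and $Z(U_{i_0})<0$, so the position $i_0$ satisfies
Eqs.~\eqref{young} and \eqref{surv}. The original order thus has at least
as many favorable positions as the interchanged one. \eop

Theorem~1 implies, for $\Lambda>1$ and $\tau\ge1$,
\begin{equation}
\frac{\sum_{\tau<k\le\Lambda\tau}\Pw(k;T)}{(\Lambda-1)\tau}
\le\Pw(\tau;T)\le
\frac{\sum_{\tau/\Lambda<k\le\tau}\Pw(k;T)}{(1-1/\Lambda)\tau},
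\label{mono}
\end{equation}
and likewise for $\Pw(\tau)$. Letting $\tau\to\infty$ and then
$\Lambda\to1$, as in the monotone density theorem~\cite{BGT}, we may
differentiate each cumulative asymptotic obtained below.

\section{The waiting-time distribution}

We now prove Theorem~2 case by case.

\medskip\noindent{\sf Case (i): $\nb<\mu<\infty$.}
Fix $0<p\le1$ and drop the superscript $p$. The right tail of $n(p)-\ell$
is asymptotic to that of $n(p)$, and regularly varying tails of
independent nonnegative variables add. Lemma~1 and Eqs.~\eqref{ver} and
\eqref{hat} therefore give
\[
\PP(H>y)\simeq h_py^{1-a},\qquad
h_p=\frac{\ci}{a-1}\Big(\frac{p^a}{d_p}+\frac{ap^{a-1}}\nb\Big).
\]
Since $R_\tau/\tau\to d_p$ and $R_\tau$ is independent of $H$, we have
$\liminf\tau^{a-1}\PP(H\ge R_\tau)\ge h_pd_p^{1-a}$. Conversely,
$H\ge R_\tau$ implies $H+S_\tau\ge0$ and $H\ge R_k$ for $k\le\tau$. Hence,
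for $0<\eta<d_p$,
\[
\PP(H\ge R_\tau)\le\PP\big(H+A_k>(d_p-\eta)\tau\big)
+\PP(H\ge R_k)\,\PP\big(S_{\tau-k}\ge-(d_p-\eta)\tau\big).
\]
For fixed $k$, the first term is $\simeq h_p[(d_p-\eta)\tau]^{1-a}$. The
last factor is at most $C\tau^{1-a}$ for large $\tau$, with $C$
independent of $k$. This follows from Eq.~\eqref{nag}, because downward
deviations of $B_{\tau-k}$ of order $\tau$ are exponentially unlikely.
Letting $\tau\to\infty$, $k\to\infty$, and $\eta\to0$ in this order, we
obtain $\PP(H\ge R_\tau)\simeq h_p(d_p\tau)^{1-a}$. The integrand of
Eq.~\eqref{tail} is dominated by its value at $p=1$, so
$\bar P(\tau)\simeq\tau^{1-a}\int_0^1h_pd_p^{1-a}dp$.
Equation~\eqref{mono} yields Eq.~\eqref{res1}.

\medskip\noindent{\sf Case (ii): $\mu\le\nb<\infty$.}
Substitute $p=p_c-v\omega_\tau/(\nb\tau)$, so that
$d_p=v\omega_\tau/\tau$. Equation~\eqref{tail} becomes
\begin{equation}
\bar P(\tau)=\frac{\omega_\tau}{\mu\tau}
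\int_0^{\mu\tau/\omega_\tau}\PP(H^p\ge R_\tau^p)\,dv .
\label{crit}
\end{equation}

First fix $v>0$. The walk $S^{p_c}$ is centered, and Lemma~1 and the
functional limit theorem show that
$S^{p_c}_{\lfloor r\tau\rfloor}/\omega_\tau$ converges to $Y_r$. Given the
batch sizes, $S_j^{p_c}-S_j^p$ is binomial with parameters $A_j$ and
$p_c-p$, and it is nondecreasing in $j$. On the same scale it therefore
converges to $vr$, locally uniformly in probability. Thus
$S^p_{\lfloor r\tau\rfloor}/\omega_\tau$ converges to $Y_r-vr$. By
Lemma~3, the maximum of $S^p$ is attained after time $K\tau$ with
probability at most $C(K^{1/\kappa-1}/v)^\rho$ for large $\tau$. Letting
$K\to\infty$, we obtain in distribution
\[
H^p/\omega_\tau\to M_v,\qquad
R_\tau^p/\omega_\tau\to\sup_{r\le1}(vr-Y'_r).
\]
Scaling and Blumenthal's zero-one law give
$\limsup_{r\to0}Y_r/r=\infty$. Hence $M_v$ is positive and strictly
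decreasing in $v$, whereas the second limit is nondecreasing. The two
limits coincide for at most one $v$. By Fubini's theorem, the integrand of
Eq.~\eqref{crit} converges to that of Eq.~\eqref{J} for almost every $v$.

To exchange the limit and the integral, note that $H^p\ge R_\tau^p$
implies $Q^p+S_\tau^p+\hat n^p\ge0$, and that $Q^p+S_\tau^p$ has the law
of $\max_{j\ge\tau}S_j^p$. Lemma~3 gives
\[
\PP(H^p\ge R_\tau^p)\le\min(1,Cv^{-\rho})+\PP(\hat n^1>v\omega_\tau/2).
\]
The first term is integrable. The second contributes
$2\E\min(\hat n^1,\mu\tau/2)/\omega_\tau$ to the integral. By
Eq.~\eqref{hat}, this is $O(\tau^{2-a-1/a})$ for $a<2$ and
$O(\tau^{-1/2}\ln\tau)$ for $a\ge2$, and both tend to zero. Therefore
$J<\infty$ and $\mu\tau\bar P(\tau)/\omega_\tau\to J$. Also $J>0$, because
$M_v$ has unbounded support. Equation~\eqref{mono} yields
Eq.~\eqref{res2}.

\medskip\noindent{\sf Case (iii): $\nb<\mu=\infty$.}
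Replacing $\ell$ by $\min(\ell,K)$ increases $Q^p$. Applying
Eq.~\eqref{ver} and letting $K\to\infty$ shows that
$\PP(Q^p>y)=o(y^{1-a})$. Hence $H^p$ has the tail \eqref{hat}, which we
write as $g_py^{1-a}$. For $\rho>0$,
\begin{equation}
m_\rho(\tau)\equiv\E(1+\Sigma_\tau)^{-\rho}
=\int_0^\infty\frac{\theta^{\rho-1}e^{-\theta}}{\Gamma(\rho)}
\big(\E e^{-\theta\ell}\big)^{\tau+1}d\theta
\simeq\frac{\Gamma(1+\rho/b)}{\Gamma(1+\rho)}\,\beta_\tau^{-\rho}.
\label{neg}
\end{equation}
Indeed, with $\theta=z/\beta_\tau$, Eq.~\eqref{tails} gives
$(\E e^{-\theta\ell})^{\tau+1}\to e^{-z^b}$. Potter's bound~\cite{BGT}
gives the majorant $\exp(-z^{b/2}/C)$ for $1\le z\le\beta_\tau$, and the
range $\theta>1$ is exponentially small.

By Eq.~\eqref{R}, for $0<\eta<1$,
\[
\PP(H^p\ge\Sigma_\tau)\le\PP(H^p\ge R_\tau^p)
\le\PP\big(H^p\ge(1-\eta)\Sigma_\tau\big)+\PP(A_\tau\ge\eta\Sigma_\tau).
\]
Since $\mu=\infty$, the event $\Sigma_\tau\le2\nb\tau/\eta$ is
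exponentially unlikely. Outside this event we condition on $\Sigma_\tau$.
The left side is then $\simeq g_pm_{a-1}(\tau)$, and the first term on the
right is $\simeq(1-\eta)^{1-a}g_pm_{a-1}(\tau)$. By Eq.~\eqref{nag}, the
last term is $O(\tau m_a(\tau))$, which is $o(m_{a-1}(\tau))$ because
$\tau/\beta_\tau\to0$. Letting $\eta\to0$ and dominating by $p=1$, we find
$\bar P(\tau)\simeq\ci m_{a-1}(\tau)/[(a-1)\nb]$. Equations~\eqref{neg}
and \eqref{mono} yield Eq.~\eqref{res3}.

\medskip\noindent{\sf Case (iv): $a<1$ and $\mu<\infty$.}
Here $Q_t^1\ge A_t-B_t\to\infty$, so $\sum_kN_T(k)\simeq\mu T$. We have
$pV_p(y)=\int_0^y\PP(n(p)>z)dz-y\PP(n(p)>y)$. By Jensen's inequality, the
integral is at most $\E\min(pn,y)\le Cp^ay^{1-a}$. Together with Lemma~1,
this gives, uniformly in $p$,
\begin{equation}
V_p(y)\le Cp^{a-1}y_+^{1-a},\qquad
V_p(y)\simeq\frac{a\ci}{1-a}\,p^{a-1}y^{1-a}\quad(y\to\infty).
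\label{V}
\end{equation}
We first show that, as $s,\tau\to\infty$,
\begin{align}
f_s(\tau)&\to\mu F(x) &&\mbox{if }\tau/s\to x\in(0,\infty),\label{fx}\\
f_s(\tau)&\simeq\frac{\mu\,(\tau/s)^{1-a}}{\Gamma(2-a)\Gamma(2+a)}
&&\mbox{if }\tau/s\to0.\label{f0}
\end{align}
Put $p_s=\mu s/[\ci\Gamma(1-a)s]^{1/a}$ and $p=vp_s$.
Equation~\eqref{f} becomes
\begin{equation}
f_s(\tau)=\frac{\mu\,(\tau/s)^{1-a}}{\ci\Gamma(1-a)}
\int_0^{1/p_s}v^{a-1}\,\E\,\Xi_v\,dv,\qquad
\Xi_v=\frac{V_p(R_\tau^p-Q_{s-1}^p)}{p^{a-1}(\mu\tau)^{1-a}}.
\label{Xi}
\end{equation}

By Eq.~\eqref{V}, $\Xi_v\le C(\Sigma_\tau/\tau)^{1-a}$, and $\Xi_v=0$
unless $Q_{s-1}^p<\Sigma_\tau$. Thus $\Xi_v$ is uniformly integrable, and
H\"older's inequality gives $\E\,\Xi_v\le C\PP(Q_{s-1}^p<\Sigma_\tau)^a$.
Choose $1<\rho<b$ and $1/\rho<\theta<1$. Since $Q_{s-1}^p\ge S_{s-1}^p$
and $\tau/s$ is bounded, Markov's inequality and Lemma~1 give, for
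$1\le v\le1/p_s$ and large $s$,
\begin{align*}
\PP(Q_{s-1}^p<\Sigma_\tau)
&\le\PP(B_{s+\tau}>v^\theta s)+\PP(n(p)\le v^\theta s)^{s-1}\\
&\le Cv^{-\theta\rho}+\exp\big(-v^{(1-\theta)a}/C\big).
\end{align*}
The integrand of Eq.~\eqref{Xi} is therefore dominated by the integrable
function $Cv^{a-1}\min(1,v^{-a\theta\rho})$, and it suffices to find its
limit for fixed $v$.

The process $pA_{\lfloor rs\rfloor}/(\mu s)$ converges to $vL_r$. Given
the batch sizes, $A_j^p-pA_j$ is a martingale with variance at most
$pA_j$. For $j=O(s)$ this variance is of order $s$ in probability, so the
martingale is negligible on the scale $s$. Hence
$S^p_{\lfloor rs\rfloor}/(\mu s)$ converges to $vL_r-r$. If
$\tau/s\to x>0$, then $(R_\tau^p-Q_{s-1}^p)/(\mu s)$ converges to
$\bar R_v(x)-\bar Q_v$, and Eq.~\eqref{V} gives Eq.~\eqref{fx}. In
particular, $F$ is finite. It is nondecreasing and continuous with
$F(0)=0$, because $\bar R_v$ has these properties.

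If $\tau/s\to0$, then $pA_\tau/\tau$ is of order $(\tau/s)^{1/a-1}\to0$ in
probability, so $R_\tau^p/(\mu\tau)\to1$ by Eq.~\eqref{R}. Tak\'acs's
ballot theorem~\cite{Takacs} for driftless subordinators states that
\[
\pi_v\equiv\PP(\bar Q_v=0)=\E(1-vL_1)_+ ,
\]
which is continuous in $v$. Weak convergence gives
$\limsup\PP(Q_{s-1}^p\le2\mu\tau)\le\pi_v$. For the reverse bound, take
$v'>v$ and $0<\delta<1$. If $\bar Q_{v'}=0$, then
$vL_r-r\le-(1-v/v')\delta$ on $[\delta,1]$. Hence
$\liminf\PP(\max_{\delta s\le j<s}S_j^p<0)\ge\pi_{v'}$. Lemma~2 and
Eq.~\eqref{lindley} give
$\PP(\max_{j\le\delta s}S_j^p>0)\le Cv^a\delta^{1-a}$. Letting
$\delta\to0$ and $v'\to v$, we obtain
$\liminf\PP(Q_{s-1}^p=0)\ge\pi_v$. Consequently,
$(R_\tau^p-Q_{s-1}^p)_+/(\mu\tau)$ converges to a Bernoulli variable with
mean $\pi_v$, and $\E\,\Xi_v\to a\ci\pi_v/(1-a)$. Equation~\eqref{f0}
follows from
\[
\int_0^\infty av^{a-1}\pi_v\,dv=\frac{\E L_1^{-a}}{1+a}
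=\frac1{\Gamma(2+a)} .
\]

We next sum over the arrival time. Let $\tau\to\infty$ and $\tau/T\to0$,
and choose $s_0$ with $\tau\ll s_0\ll\tau^{1-a}T^a$. The terms $s\le s_0$
of Eq.~\eqref{sum} count tasks executed by step $s_0+\tau$, so they total
at most $\mu(s_0+\tau)$. Equation~\eqref{f0} holds along every sequence
with $\tau/s\to0$, and hence uniformly in $s>s_0$. It follows that
\[
\sum_{k\le\tau}\Pw(k;T)\simeq
\frac{(\tau/T)^{1-a}}{a\,\Gamma(2-a)\Gamma(2+a)} .
\]
Equation~\eqref{mono} and $\Gamma(a)\Gamma(1-a)=\pi/\sin\pi a$ yield
Eq.~\eqref{res4}.

Finally, let $\tau=\lfloor uT\rfloor$ and $p=vp_T$. By
Eq.~\eqref{lindley}, the capacity left to ranks above $p$ up to step $T$
is $-\min_{j\le T}S_j^p$. The number of tasks that arrive by step
$\delta T$ and are executed by step $T$ is therefore at most
\[
\min\big(A^p_{\lfloor\delta T\rfloor},B_T\big)-\min_{j\le T}S_j^p .
\]
This bound is at most $2B_T$, so its mean divided by $\mu T$ converges to
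$\E\min(vL_\delta,1)+\E\bar R_v(1)$. The limit vanishes as $\delta\to0$
and then $v\to\infty$. The terms $s>\delta T$ of Eq.~\eqref{sum} are
bounded by $f_{\lceil\delta T\rceil}(T)=O(1)$. Equation~\eqref{fx} now
gives
\[
\sum_{k\le uT}\Pw(k;T)\to\int_0^1F\Big(\frac{\min(u,1-z)}z\Big)dz
=\int_0^\infty\min\Big(\frac ux,\frac1{1+x}\Big)dF(x).
\]
On $0<u<1$, the right side has the continuous derivative $\phi_a(u)$.
Equation~\eqref{mono} yields $T\Pw(\lfloor uT\rfloor;T)\to\phi_a(u)$.

\medskip\noindent{\sf Case (v): $a=1$ and $\mu<\infty$.}
The upper bound follows from Theorem~1. For the lower bound, note that
$\E\min(pn,y)\le Cp\ln(2+y/p)$. By Lemma~2 and Markov's inequality, we can
therefore fix $\delta>0$ such that
\[
\PP(Q_{s-1}^p>0)\le\frac12,\qquad
\PP(A_{5\tau}^p>\mu\tau)\le\frac5\mu\,\E\min(pn,\mu\tau)\le\frac14
\]
whenever $p\le\delta/\ln T$ and $s,\tau\le T$. For $\tau\ge\tau_0$, the
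law of large numbers gives $\Sigma_\tau\le2\mu\tau$ and
$\Sigma_{5\tau}\ge4\mu\tau$ with probability at least $3/4$. Thus, with
probability at least $1/4$, we have $Q_{s-1}^p=0$, $R_\tau^p\le2\mu\tau$,
and $R_{5\tau}^p\ge3\mu\tau$. After increasing $\tau_0$, Lemma~1 gives
\[
V_p(3\mu\tau)-V_p(2\mu\tau)
\ge\frac{2\mu\tau}p\,\PP\big(2\mu\tau<n(p)\le3\mu\tau\big)\ge\frac{\ci}4 .
\]
Hence $f_s(5\tau)-f_s(\tau)\ge\ci\delta/(16\ln T)$. For $s\le T/2$ and
$\tau\le T/10$, the tasks counted here are executed by step $T$. Since
$\sum_kN_T(k)\le\mu T$, we obtain
$\sum_{\tau<k\le5\tau}\Pw(k;T)\ge1/(C\ln T)$. Equation~\eqref{mono} with
$\Lambda=5$ yields Eq.~\eqref{res5}.

\section{Discussion and Summary}

The exponents are collected in Table~\ref{table1}. For the MKK model with
$\gi>2$, Theorem~2 turns the exponents of Ref.~\cite{MKK} into pointwise
asymptotics with explicit amplitudes. It also shows a factor
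$\sqrt{\ln\tau}$ at $\gi=3$ when $\nb\ge\mu$.

The rule $\gi\to\min(\gi,\go)$ holds when $\nb\ge\mu$. Long waits then
come from fluctuations of a nearly driftless walk, and both tails
contribute to these. When $\nb<\mu<\infty$, a long wait comes from one
large batch of arrivals, and only the mean of $\ell$ enters
Eq.~\eqref{res1}. For example, $\gi=4$ and $\go=5/2$ give $\alpha=3$,
whereas the rule predicts $3/2$. MKK omit the delay caused by tasks of the
same batch. This convention only removes the second term of
Eq.~\eqref{res1}, so it does not restore the rule.

For $\gi<2<\go$, the waiting time of a typical executed task is comparable
to the observation time. The limit law depends on $\gi$ alone, and
$\alpha$ takes every value in $(0,1)$. At the value $\gi=3/2$ measured in
Ref.~\cite{MKK}, the model gives $\Pw(\tau;T)\simeq8/(3\pi\sqrt{\tau T})$
for $1\ll\tau\ll T$. We have not compared this prediction with data on
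reply times.

Two problems remain. At $\gi=2$, our upper and lower bounds differ by a
factor of order $\ln T$. We have also not treated the case in which both
means are infinite, apart from Theorem~1.

\appendix
\section{Closed forms of the amplitude and the scaling function}

We use the following identities~\cite{Kyprianou}. Let $X$ be a L\'evy
process with no downward jumps and nonmonotone paths. Write
$\E e^{-\theta X_r}=e^{r\psi(\theta)}$, and let $\Phi_q$ be the positive
root of $\psi=q>0$. The first-passage time below $-y$ has Laplace
transform $e^{-\Phi_qy}$ at $q$. If ${\bf e}$ is an independent
exponential time of mean $1$, then
\begin{equation}
\E e^{-\theta\sup_{r\le{\bf e}}X_r}
=\frac{1-\theta/\Phi_1}{1-\psi(\theta)},\qquad
\E e^{-\theta\sup_{r\ge0}X_r}=\frac{\psi'(0)\,\theta}{\psi(\theta)},
\label{WH}
\end{equation}
where the second identity requires $\psi'(0)>0$.

\subsection{The amplitude}

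For $X_r=Y_r-vr$, we have $\psi(\theta)=v\theta+D\theta^\kappa$. Let
$\Theta_v$ be the first time at which $Y'_r-vr$ falls below $-M_v$. By
Eq.~\eqref{WH}, $\E e^{-\Theta_v}=v\Phi$, where $v\Phi+D\Phi^\kappa=1$.
Self-similarity gives $\int_0^\infty\PP(\Theta_v>r)dv=Jr^{1/\kappa-1}$. We
multiply by $e^{-r}$, integrate over $r$, and substitute
$v=\Phi^{-1}-D\Phi^{\kappa-1}$:
\begin{align*}
J\,\Gamma(1/\kappa)&=\int_0^\infty(1-v\Phi)\,dv
=\int_0^{D^{-1/\kappa}}D\Phi^\kappa
\big[\Phi^{-2}+(\kappa-1)D\Phi^{\kappa-2}\big]d\Phi\\
&=D^{1/\kappa}\Big(\frac1{\kappa-1}+\frac{\kappa-1}{2\kappa-1}\Big).
\end{align*}
This is Eq.~\eqref{Jclosed}.

\subsection{The scaling function}

For $X_r=vL_r-r$, we have $\psi(\theta)=\theta-(v\theta)^a$. For $0<q<1$,
let
\[
I(q)=\int_0^\infty\frac{dF(x)}{1+qx}
=\int_0^\infty dz\,e^{-z}\int_0^\infty e^{-qt}\,d_tF(t/z).
\]
By self-similarity, $F(t/z)$ is given by Eq.~\eqref{F} with $x$ replaced
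by $t$ and $\bar Q_v$ by $\sup_{r\le z}X_r$. We write
$(R-Q)_+^{1-a}=(1-a)\int_0^\infty{\bf 1}\{Q+y<R\}\,y^{-a}dy$. The
first-passage transform and Eq.~\eqref{WH} then give
\[
(1-q)I(q)=\int_0^\infty av^{a-1}\Phi_q^{a-1}
\Big(1-\frac{\Phi_q}{\Phi_1}\Big)dv .
\]
Put $\zeta=\Phi_q/\Phi_1$. Eliminating $v$ from the equations for $\Phi_q$
and $\Phi_1$ gives $\Phi_q=(\zeta^a-q)/(\zeta^{a-1}-1)$. As $v$ increases
from $0$ to $\infty$, $\Phi_q$ increases from $q$ to $\infty$ and $\zeta$
from $q$ to $1$. Using $v^a=\Phi_q^{1-a}-q\Phi_q^{-a}$ and integrating by
parts, we obtain
\begin{equation}
(1-q)I(q)=\int_q^1\Big[(1-a)\ln\frac{\Phi_q}q
+a\Big(1-\frac q{\Phi_q}\Big)\Big]d\zeta .
\end{equation}
This determines $F$ for every $0<a<1$. For $a=1/2$, the substitution
$\zeta=\eta^2$ gives $\Phi_q=\eta(\eta-q)/(1-\eta)$, and the integral
equals
\[
\frac{(1-q)^2}2\ln(1+\sqrt q)-\frac{1+(1-q)^2}4\ln q
+\frac{1-q}4+\frac{(1+q)(1-\sqrt q)}2 .
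\]
The identity extends analytically to $q\notin(-\infty,0]$, with continuous
boundary values on the negative axis. The Stieltjes inversion formula
$xF'(x)=-\pi^{-1}{\rm Im}\,I(-1/x+i0)$ gives
\[
(1+x)F'(x)=\frac14+\frac{\chi(w)}{2\pi w^2},\qquad w=\frac x{1+x}.
\]
Hence $\phi_{1/2}(u)=\int_u^1[1/4+\chi(w)/(2\pi w^2)]\,dw/w$. Integration
by parts with $\chi'(w)=4\sqrt{w(1-w)}$ yields Eq.~\eqref{half}.

\end{document}
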